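# MINIMAX RATES AND ROOT-$n$ INFERENCE FOR THE BEST ATTAINABLE PARTIAL AREA UNDER THE ROC CURVE WHEN THE LIKELIHOOD RATIO IS SMOOTH

Claude

*Autonomous unpublished manuscript*

*Abstract:* The diagnostic value of a panel of $d$ markers can be measured by the largest partial area under the ROC curve (pAUC) that any combination of them attains. We study inference for this quantity from two samples with sizes of order $n$. We assume that the likelihood ratio is Hölder smooth of order $s$ on the unit cube, and that its value in a control subject has a bounded density with $L_2$-smoothness $\beta\in[0,3/2]$. The distribution of the markers is otherwise arbitrary. With $\kappa=2+\beta+\min(\beta,1/2)$ and $s\ge d/4$, the minimax risk is $n^{-\min\{1/2,\ \kappa s/(\kappa s+d)\}}$ up to logarithmic factors. For $s>d/\kappa$ we obtain a root-$n$ normal estimator and a Wilks' theorem for its jackknife empirical likelihood. For $s<d/\kappa$, uniform root-$n$ estimation is impossible. We also find the rate for the full area when $s\ge d/4$. It is polynomially faster than the rate for the partial area when $\beta>1/2$ and $d/4\le s<d/\kappa$.

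*Key words and phrases:* Combination of markers, jackknife empirical likelihood, minimax rate, partial AUC.

## 1. Introduction

The ROC curve describes how well a score separates cases from controls. Let $X\sim F$ and $Y\sim G$ be vectors of $d$ markers for a case and a control. A real-valued score $T$ has the curve $\mathrm{ROC}_T(u)=P\{T(X)>c_u\}$, where $c_u$ is the $(1-u)$-quantile of $T(Y)$. When only false positive rates below $p$ are acceptable, the usual summary is $\mathrm{pAUC}_T(p)=\int_0^p\mathrm{ROC}_T(u)\,du$. The choice $p=1$ gives the AUC. Exchanging the two populations leads to the ordinal dominance curve of Bamber (1975) and its partial area, the pODC.

Inference for a given score is well developed. Dodd and Pepe (2003) studied the empirical pAUC, and Wang and Chang (2011) introduced a quantile-free version in order to select and combine markers. Yang, Lu and Zhao (2017) showed how trimming at an estimated quantile enters the variance, and justified the jackknife and the jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) for that version.

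To judge the panel itself, one needs
$$\theta=\sup_T\ \mathrm{pAUC}_T(p).$$
By the Neyman–Pearson lemma, the supremum is attained by the unknown likelihood ratio $r=dF/dG$ (McIntosh and Pepe (2002)). Hajek and Kang (2022) estimated the optimal curve when the values of $r$ are observed, and Zheng, Li and Yu (2026) did so in a semiparametric model. Liu (2022) gave variational lower bounds for the maximal AUC. For the related Bayes error, Noshad, Xu and Hero (2019) obtained the root-$n$ rate for densities that are bounded below and have $d$ derivatives.

The closest work is Williamson et al. (2023), who evaluate a fitted score on held-out data. Under a margin condition they obtain root-$n$ inference for the maximal AUC, provided the score is estimated with error $o_p(n^{-1/4})$. Over a Hölder class of order $s$ this requires $s>d/2$. Smooth integral functionals need only $s>d/4$ (Bickel and Ritov (1988); Birgé and Massart (1995); Kerkyacharian and Picard (1996)). That theory does not cover $\theta$, which depends on the ranks of $r$.

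In this paper we locate the root-$n$ boundary for the optimal pAUC and find the minimax rate for $s\ge d/4$. We assume smoothness of $r$ and of the density of the scalar $r(Y)$. The markers need not have a density. If the density of $r(Y)$ is only bounded, the boundary is $s=d/2$. If it has bounded variation, $s>d/3$ suffices, and further smoothness lowers the boundary to $d/4$. Above the boundary, our estimator has the limit law found by Yang, Lu and Zhao (2017) for an observed score. Trimming, which affects the variance in their problem, can here change the rate.

Several ingredients come from earlier work. Bias correction by products of independent estimates, with the finest products discarded, goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008); see also Newey and Robins (2018). Liu et al. (2017) removed smoothness of the covariate density for a class of smooth functionals. To handle an arbitrary distribution we repeatedly remove bases of maximal volume, the barycentric spanners of Awerbuch and Kleinberg (2008). The lower bound uses moment matching as in Lepski, Nemirovski and Spokoiny (1999), and regions of small mass as in Audibert and Tsybakov (2007).

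Section 2 gives the rates and the procedures. Section 3 tabulates the rates, Section 4 treats the comparison of two panels, and Section 5 lists what remains open. The proofs follow in the Supplementary Materials.

## 2. Main Procedures

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent random samples from distributions $F$ and $G$ on $[0,1]^d$. Fix $p\in(0,1]$, $s>0$, $\beta\in[0,3/2]$ and $M>0$. Write $\mathcal Fh(\omega)=\int e^{i\omega t}h(t)\,dt$. The norm $\|\cdot\|_{C^s}$ controls the derivatives of orders $0,\ldots,\lceil s\rceil-1$, and the Hölder constant of order $s-\lceil s\rceil+1$ of the highest ones. We use four conditions.

C.1. $dF=r\,dG$ for a function $r\ge0$ on $[0,1]^d$ with $\|r\|_{C^s}\le M$.

C.2. The variable $r(Y)$ has a Lebesgue density $h\le M$.

C.3. $\int_{|\omega|>\Omega}|\mathcal Fh(\omega)|^2d\omega\le M\Omega^{-2\beta}$ for all $\Omega\ge1$.

C.4. $m/(m+n)\to\lambda\in(0,1)$.

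Let $\mathcal P$ be the set of pairs $(F,G)$ satisfying C.1–C.3. Condition C.2 is a margin condition. After enlarging $M$, it implies C.3 with $\beta=0$. One can take $\beta=1/2$ if $h$ has bounded variation, for instance if it is bounded and unimodal, and $\beta=1$ if $h$ is Lipschitz on the real line.

Let $S(t)=P\{r(Y)>t\}$ and $\Psi(u)=\int_0^u(p-v)_+dv$. Since $r(X)$ has density $th(t)$, integration by parts gives
$$\theta=E\,[p-S\{r(X)\}]_+=\int_0^\infty\Psi\{S(t)\}\,dt. \tag{2.1}$$
Define
$$\kappa=2+\beta+\min\Big(\beta,\frac12\Big),\qquad \gamma=\begin{cases}0,&p<1,\\ (\beta-\frac12)_+,&p=1,\end{cases}\qquad \rho=\min\Big\{\frac12,\ \frac{(\kappa+\gamma)s}{\kappa s+d}\Big\}.$$

**Theorem 1.** *Assume C.4, $s\ge d/4$, and $M\ge M_0(d,s,\beta,p)$. There is a constant $C$ such that, for all large $n$,*
$$(\log n)^{-C}n^{-\rho}\ \le\ \inf_{\tilde\theta}\ \sup_{\mathcal P}\ E|\tilde\theta-\theta|\ \le\ (\log n)^{C}n^{-\rho},$$
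*where the infimum is over all estimators. The lower bound holds for every $s>0$. Whenever $\rho<1/2$, no confidence interval whose worst-case coverage over $\mathcal P$ has lower limit above $1/2$ can have length $O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

**Remark 1.** The exponent can be understood as follows. Spread a subpopulation of mass $b^{\kappa-2}$ over $b^{-d/s}$ sites. Condition C.1 lets $r$ move by $b$ at each site separately, and the data cannot resolve these moves when $nb^{\kappa+d/s}\le1$. Suitably arranged, the moves respect C.2 and C.3 and change $\theta$ by about $b^{\kappa+\gamma}$.

We now construct an estimator that attains the upper bound. We may suppose that $d/4\le s\le d$, since a larger $s$ can be replaced by $d$. Put
$$D=d/s\in[1,4],\qquad b=n^{-1/(\kappa+D)},\qquad n_0=\lfloor n/\log n\rfloor .$$

*Step 1: auxiliary samples.* Reserve $2n_0$ cases and $2n_0$ controls, and call the other observations the main sample. Toss a fair coin $2n_0$ times. At heads, take the next reserved case and give it label 1. At tails, take the next reserved control and give it label 0. This produces two independent auxiliary samples, each of $n_0$ independent pairs $(U_i,I_i)$ with
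$$U_i\sim\mu=\frac{F+G}{2},\qquad P(I_i=1\mid U_i=x)=\eta(x)=\frac{r(x)}{1+r(x)}.$$
Assign each pair independently and uniformly to one of the folds $0,\ldots,6$. Steps 2–4 are carried out within one auxiliary sample.

*Step 2: local weights.* Let $v(x)\in\mathbb R^q$ list the monomials of degree less than $s$. For $\varepsilon\in(0,1]$, divide $[0,1]^d$ into $\lceil\varepsilon^{-1/s}\rceil^d$ equal cubes. In each cube, choose among the vectors $v(U_i)$ a basis of their span with maximal volume, breaking ties by index. The chosen points form the first *layer*. Remove them and repeat until the cube is empty. The layers do not depend on labels or folds.

Let $H=\lceil3\cdot7^q\log n\rceil$ and let $k\ge1$ be an integer. Call $U_i$ *$(\varepsilon,k)$-deep* if at least $kH$ layers of its cube precede its own. For such a point and a fold $g$, take the $k$ nearest preceding layers that lie entirely in fold $g$. Expand $v(U_i)$ in each of these $k$ bases and average the expansions. This gives weights $w_{ii'}$ and the estimate
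$$\hat\eta_i^{\,g}(\varepsilon,k)=\sum_{i'}w_{ii'}I_{i'}.$$
If the $k$ layers do not exist, set the weights to zero.

**Lemma 1.** *Under C.1, at most $Ck\varepsilon^{-D}\log n$ points fail to be $(\varepsilon,k)$-deep. With probability $1-O(n^{-2})$, for every fold, the weights of the deep points satisfy*
$$\Big|\sum_{i'}w_{ii'}\eta(U_{i'})-\eta(U_i)\Big|\le C\varepsilon,\quad \sum_{i'}|w_{ii'}|\le q,\quad \sum_{i'}w_{ii'}^2\le\frac qk,\quad \sum_i|w_{ii'}|\le qH .$$
*The constants do not depend on $G$.*

*Step 3: powers of the pilot error.* For $N\in\{1,2,4,\ldots\}$ with $N\le n$, put
$$\delta=N^{-1/(2+D)},\quad a=\max(b,\delta),\quad y=(a/\delta)^{2+D},\quad \varepsilon_l=2^{-l}\delta,\quad k_l=\lceil N\varepsilon_l^D\rceil .$$
Let $L\ge0$ be the largest $l$ with $\varepsilon_l\ge N^{-2/(4+D)}$. We write $a_N$ when the dependence on $N$ matters. Assign each point of fold 6 to the largest $N$ for which it is $(\varepsilon_l,k_l)$-deep for all $0\le l\le L$, if there is one. Call the resulting classes $\mathcal T_N$. The number $N$ acts as the sample size available at that point.

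For $i\in\mathcal T_N$, let the pilot $\hat\eta_i$ be $\hat\eta_i^{\,0}(\varepsilon_0,k_0)$ truncated to $[0,M/(1+M)]$. For $g=1,\ldots,5$, let $Z^g_{i,0},\ldots,Z^g_{i,L+1}$ be the successive increments of the sequence
$$\hat\eta_i,\quad \hat\eta_i^{\,g}(\varepsilon_0,k_0),\ \ldots,\ \hat\eta_i^{\,g}(\varepsilon_L,k_L),\quad I_i .$$
Let $\Lambda_j$ consist of those $(l_1,\ldots,l_j)\in\{0,\ldots,L+1\}^j$ that have at most one entry $L+1$ and, when $j\ge3$, also satisfy $\prod_g\varepsilon_{l_g}\ge a^j/y$. We estimate $\{\eta(U_i)-\hat\eta_i\}^j$ by
$$\hat e_{i0}=1,\qquad \hat e_{ij}=\sum_{l\in\Lambda_j}\prod_{g=1}^jZ^g_{i,l_g},\quad 1\le j\le5 .$$
In particular, $\hat e_{i1}=I_i-\hat\eta_i$.

*Step 4: integrals.* Let $K$ be an even Schwartz function with $0\le\mathcal FK\le1$, where $\mathcal FK=1$ on $[-1,1]$ and $\mathcal FK=0$ outside $[-2,2]$. Put $K_a=a^{-1}K(\cdot/a)$. For a function $\phi$, let $\phi^\sharp(e)=2(1-e)\phi\{e/(1-e)\}$, so that $\int\phi h=\int\phi^\sharp(\eta)\,d\mu$. With $n_*$ the size of fold 6, we estimate $\int(K_b*\phi)h$ by
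$$\hat T(\phi)=\frac1{n_*}\sum_N\sum_{i\in\mathcal T_N}\sum_{j=0}^5\frac{\Phi_N^{(j)}(\hat\eta_i)}{j!}\,\hat e_{ij},\qquad \Phi_N=(K_{a_N}*\phi)^\sharp . \tag{2.2}$$
Empty averages are taken to be zero.

*Step 5: the estimator.* From the first auxiliary sample compute $\tilde S(t)=\hat T(1_{(t,\infty)})$. Let $\mathcal S$ be the set of survival functions of laws on $[0,M]$ whose densities satisfy C.2 and C.3. It is closed and convex in $L_2[0,M]$. Let $\hat S$ be the projection of $\tilde S$ on $\mathcal S$, with density $\hat h$, and put
$$\hat w=(p-\hat S)_+,\qquad \hat\phi(t)=\int_0^t\hat w .$$
From the same sample, average the labels over each of $\lceil n^{1/(2d)}\rceil^d$ equal cubes. Truncate these averages to $[0,M/(1+M)]$, call the result $\tilde\eta$, and put
$$\tilde r=\frac{\tilde\eta}{1-\tilde\eta},\qquad A=p-\min\{\hat S(\tilde r),p\},\qquad B=\hat\phi(\tilde r)-\tilde rA .$$
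The function $A$ has the form of the summand of Wang and Chang (2011). From the second auxiliary sample compute
$$\hat\Delta=\int_0^M\Psi(\hat S)-\int(K_b*\hat\phi)\hat h+\hat T(\hat\phi)-\frac2{n_*}\sum_{i\in\text{fold }6}\{I_iA(U_i)+(1-I_i)B(U_i)\}.$$
Let $\bar A$ and $\bar B$ be the averages of $A$ over the cases and of $B$ over the controls of the main sample. Our estimator is
$$\hat\theta=\bar A+\bar B+\hat\Delta . \tag{2.3}$$
Truncated to $[0,1]$, it attains the upper bound in Theorem 1.

For interval estimation, let $n_1=m+n-4n_0$ be the size of the main sample, and let $\hat\theta_{-i}$ be (2.3) with its $i$th observation deleted. The jackknife pseudo-values and variance estimator are
$$V_i=n_1\hat\theta-(n_1-1)\hat\theta_{-i},\qquad \hat\sigma^2=\frac1{n_1}\sum_{i=1}^{n_1}(V_i-\hat\theta)^2 .$$
With $S_F(t)=P\{r(X)>t\}$, put
$$A_0=\{p-S(r)\}_+,\quad B_0=-\{\mathrm{ROC}_r(p)-S_F(r)\}_+,\quad \sigma^2=\frac{\operatorname{Var}A_0(X)}{\lambda}+\frac{\operatorname{Var}B_0(Y)}{1-\lambda}.$$

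**Theorem 2.** *Assume C.4 and*
$$s>\frac{d}{\min(4,\ \kappa+2\gamma)}, \tag{2.4}$$
*which for $p<1$ reads $s>d/\kappa$. Then, uniformly over $\mathcal P$,*
$$\frac{\sqrt{m+n}\,(\hat\theta-\theta)}{\sigma}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma^2}{\sigma^2}\xrightarrow{p}1 .$$

**Remark 2.** The variance $\sigma^2$ is that of Theorem 1 in Yang, Lu and Zhao (2017), evaluated at the score $r$. To first order, $\hat\theta$ is as accurate as the Wang–Chang estimator computed from the unobserved values $r(X_i)$ and $r(Y_j)$.

The JEL log-likelihood ratio at a value $\vartheta$ is
$$l(\vartheta)=-2\log\sup\Big\{\prod_{i=1}^{n_1}n_1p_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iV_i=\vartheta\Big\}.$$

**Theorem 3.** *Under C.4 and (2.4), $l(\theta)\xrightarrow{d}\chi_1^2$ uniformly over $\mathcal P$.*

Thus $\{\vartheta:l(\vartheta)\le\chi_1^2(\alpha)\}$, with $\chi^2_1(\alpha)$ the upper $\alpha$-point, has coverage tending to $1-\alpha$ uniformly over $\mathcal P$.

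The pODC of a score $T$ for $(F,G)$ is the pAUC of $-T$ for $(G,F)$, with ties broken at random. Exchanging the samples therefore gives the following.

**Corollary 1.** *If C.1–C.3 are imposed with $F$ and $G$ exchanged, Theorems 1–3 hold for the largest attainable pODC.*

## 3. Numerical Illustration

Table 1 evaluates the formulas of Section 2. It involves no simulation.

Table 1. Smoothness thresholds in (2.4), and minimax exponents at $s=d/4$.

| $\beta$ | threshold for $s/d$, pAUC | threshold for $s/d$, AUC | $\rho$, pAUC | $\rho$, AUC |
|---|---|---|---|---|
| 0 | 1/2 | 1/2 | 1/3 | 1/3 |
| 1/2 | 1/3 | 1/3 | 3/7 | 3/7 |
| 5/6 | 3/10 | 1/4 | 5/11 | 1/2 |
| 1 | 2/7 | 1/4 | 7/15 | 1/2 |
| 3/2 | 1/4 | 1/4 | 1/2 | 1/2 |

By Theorem 1, none of the pAUC thresholds can be lowered, and neither can the AUC thresholds with $\beta\le5/6$. The two areas separate when $\beta$ passes $1/2$. From there on, the least favorable perturbation for the partial area sits at the trimming quantile, where the function $(p-S)_+$ has a corner.

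## 4. An Application

Yang, Lu and Zhao (2017) raised the problem of comparing two correlated partial areas. Its analogue here is to compare two panels measured on the same subjects, each combined optimally. Compute (2.3) for both panels with the same main sample, and distinguish them by superscripts.

**Corollary 2.** *Assume C.4, and let each panel satisfy C.1–C.3 and (2.4) with its own $d$, $s$ and $\beta$. Suppose that*
$$\operatorname{Var}\{A_0^{(1)}(X)-A_0^{(2)}(X)\}+\operatorname{Var}\{B_0^{(1)}(Y)-B_0^{(2)}(Y)\}>0 .$$
*Then the JEL ratio formed from $V_i^{(1)}-V_i^{(2)}$, evaluated at $\theta^{(1)}-\theta^{(2)}$, converges in distribution to $\chi_1^2$.*

The panels may overlap. The variance condition excludes two panels with the same likelihood ratio.

## 5. Discussion

Under C.1–C.4, uniform root-$n$ inference for the optimal pAUC is possible above $s=d/\kappa$ and impossible below it. We have not settled the case of equality or the exact logarithmic factors. For $s<d/4$ we have only a lower bound, which need not be sharp.

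The estimator uses $s$, $\beta$ and $M$, and its constants grow quickly with the number of monomials. It shows what is attainable, and we make no claim about its behavior in small samples. A data-driven version and a band over all $p$ are natural next problems.

## Supplementary Materials

We write $x\lesssim x'$ for $x\le Cx'$, and $x\lessapprox x'$ for $x\le C(\log n)^Cx'$. Constants depend only on $d,s,\beta,p,M,\lambda$, and $n$ is large. In S1–S3, $\tau_n=n^{-1/2-c}$, where $c=0$ if $D=4$, and $c>0$ is sufficiently small if $D<4$.

### S1. The local estimates

**Proof of Lemma 1.** Each layer has between 1 and $q$ points. Each of the $O(\varepsilon^{-D})$ cubes therefore has at most $qkH$ points that are not deep.

Given the positions, the layers lie entirely in fold $g$ independently, each with probability at least $7^{-q}$. A given run of $H$ consecutive layers contains no such layer with probability at most $n^{-3}$. So with probability $1-O(n^{-2})$, every run contains one for every fold. On this event, a deep point finds its $k$ layers among the $kH$ that immediately precede it.

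A point was still present when each preceding layer was chosen. By maximality of the volume and Cramer's rule, its coefficients in that basis lie in $[-1,1]$. Thus each row of $(w_{ii'})$ has at most $qk$ nonzero entries, each of size at most $1/k$. Each column has at most $qkH$ nonzero entries. This proves the last three bounds.

The weights reproduce polynomials of degree less than $s$, and $\|\eta\|_{C^s}\lesssim1$. Taylor's formula in a cube of side at most $\varepsilon^{1/s}$ gives the first bound. ∎

For $l\le L$ we have
$$N\varepsilon_l^D\ge N^{(4-D)/(4+D)}\ge1, \tag{S.1}$$
so $k_l\varepsilon_l^{-D}\le2N$. A point of $\mathcal T_N$ fails one of the depth requirements for $2N$, unless $2N>n$. By Lemma 1,
$$|\mathcal T_N|\lessapprox N, \tag{S.2}$$
and the number of unassigned points in fold 6 is $\lessapprox1$.

For an auxiliary sample, let $\mathcal E$ be the event on which the following hold.

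(a) The bounds of Lemma 1 hold for all $O(\log^2n)$ pairs $(\varepsilon,k)$ in use.

(b) $n_*\ge n_0/8$.

(c) $|\hat\eta_i-\eta(U_i)|\le C\delta\sqrt{\log n}$ for all $N$ and $i\in\mathcal T_N$.

(d) Every interval of length $b$ contains at most $Cnb$ of the values $r(U_i)$.

Then $P(\mathcal E^c)\lesssim1/n$. For (c), use Lemma 1, $k_0\ge\delta^{-2}$ and Hoeffding's inequality. For (b) and (d), use Chernoff's bound and the fact that $r(U_i)$ has a bounded density.

Let $E_*$ and $\operatorname{Var}_*$ be conditional on the positions, the folds and the labels in fold 0. Under this conditioning, the other labels are independent with means $\eta(U_i)$.

**Lemma 2.** *Work on $\mathcal E$ and fix $N$. For a smooth $\Phi$ and $i\in\mathcal T_N$, let $W_{ij}$ be the maximum of $|\Phi^{(j)}|$ between $\hat\eta_i$ and $\eta(U_i)$. Then*
$$\Big|\sum_{j=0}^5\frac{\Phi^{(j)}(\hat\eta_i)}{j!}E_*\hat e_{ij}-\Phi\{\eta(U_i)\}\Big|\lessapprox N^{-4/(4+D)}\sum_{j=2}^5a^{j-2}W_{ij}+\frac1y\sum_{j=3}^6a^jW_{ij}. \tag{S.3}$$
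*For conditionally fixed numbers $c_i$,*
$$\operatorname{Var}_*\sum_{i\in\mathcal T_N}c_i\hat e_{ij}\lessapprox v_j\sum_{i\in\mathcal T_N}c_i^2, \tag{S.4}$$
*where $v_1=1$, $v_2=N^{-(4-D)/(4+D)}$, and $v_j=a^{2j-2}b^{-\zeta}$ for $j\ge3$. Here $\zeta=0$ if $D\le3$ and $\zeta=4/3$ otherwise.*

**Proof.** Put $e_i=\eta(U_i)-\hat\eta_i$. By (a) and (c), $|E_*Z^g_{i,l}|\lessapprox\varepsilon_l$ for $0\le l\le L+1$. These means add up to $e_i$.

In a product indexed by $\Lambda_j$, different factors use different folds, and at most one uses fold 6. The factors are therefore conditionally independent, as vectors indexed by $i$. It follows that $e_i^j-E_*\hat e_{ij}$ is the sum of the products of means over $l\notin\Lambda_j$.

There are $\lessapprox1$ such products. One with two entries $L+1$ is $\lessapprox\delta^{j-2}N^{-4/(4+D)}$. Any other has $j\ge3$ and is $\lessapprox a^j/y$. Also $e_i^6\lessapprox\delta^6\le a^6/y$, because $2+D\le6$. Taylor's formula now gives (S.3).

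For (S.4), fix $l\in\Lambda_j$ and let $C_g(i,i')$ be the conditional covariance of $Z^g_{i,l_g}$ and $Z^g_{i',l_g}$. The row and column bounds of Lemma 1 give $\sum_{i'}|C_g(i,i')|\lessapprox1$, including when $l_g=L+1$. When $l_g\le L$, we also have $|C_g(i,i')|\lesssim1/k_{l_g}\le\delta^22^{Dl_g}$.

By independence, the covariance of the products at $i$ and $i'$ is
$$\sum_{\emptyset\ne J\subset\{1,\ldots,j\}}\ \prod_{g\in J}C_g(i,i')\prod_{g\notin J}E_*Z^g_{i,l_g}\,E_*Z^g_{i',l_g}.$$
For each $J$, apply the row-sum bound to an index in $J$ with the largest level, and the entrywise bounds to all other factors. Since $2|c_ic_{i'}|\le c_i^2+c_{i'}^2$, the variance of $\sum_ic_i\prod_gZ^g_{i,l_g}$ is
$$\lessapprox\delta^{2j-2}\,2^{D(\sum_gl_g-\max_gl_g)}\sum_ic_i^2 .$$
This gives $v_1$, and it gives $v_2$ by (S.1).

For $j\ge3$, use $\sum_gl_g-\max_gl_g\le(1-1/j)\sum_gl_g$, $2^{\sum_gl_g}\le y(\delta/a)^j$ and $\delta/a=y^{-1/(2+D)}$. The coefficient of $\sum_ic_i^2$ is then at most $a^{2j-2}y^{(j-1)(D-j)/j}$. The exponent of $y$ is nonpositive if $D\le3$, and at most $2/3$ if $D\le4$. Finally, $1\le y\le nb^{2+D}=b^{2-\kappa}\le b^{-2}$. Summing over the $\lessapprox1$ elements of $\Lambda_j$ proves (S.4). ∎

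### S2. The two stages

We use the following consequences of $\kappa\ge2$ and $1\le D\le4$:
$$Na^2\le nb^2,\qquad n^{-4/(4+D)}\le\tau_n,\qquad b^{-3}n^{-8/(4+D)}\le\tau_n,\qquad n^{-1}b^{-1-\zeta}\le\tau_n. \tag{S.5}$$
For the third, note that $b^{-1}\le n^{1/(2+D)}$ and
$$\frac8{4+D}-\frac3{2+D}-\frac12=\frac{D(4-D)}{2(4+D)(2+D)}.$$
For the fourth, $(1+\zeta)/(\kappa+D)\le7/15$.

**Lemma 3.** *Uniformly over $\mathcal P$, $E\|\hat S-S\|_2^2\lessapprox b^{2+2\beta}+\tau_n$.*

**Proof.** Since $S\in\mathcal S$, projection does not increase the error. Since $\hat S$ is bounded, it is enough to bound $E(\|\tilde S-S\|_2^21_{\mathcal E})$, with norms taken on $[0,M]$. Plancherel's identity and C.3 give $\|K_b*S-S\|_2^2\lesssim b^{2+2\beta}$.

Let $\Phi_{a,t}=(K_a*1_{(t,\infty)})^\sharp$. The variables $\Phi_{b,t}\{\eta(U_i)\}$ are bounded and have mean $K_b*S(t)$. Their average over fold 6 has mean squared error $\lessapprox1/n$ on (b). Dropping the unassigned points changes it by $\lessapprox1/n$. It remains to compare this average with (2.2) in each of the $O(\log n)$ classes.

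Fix $N$, and put $u=N/n$ and
$$Q_i(t)=\Big[1+\frac{\{r(U_i)-t\}^2}{a^2}\Big]^{-1},\qquad Q(t)=\frac1n\sum_{i\in\mathcal T_N}Q_i(t).$$
By (S.2) and (d), $\int Q\lessapprox ua$ and $\sup Q\lessapprox\min(u,a)$.

For any smooth $\phi$,
$$(\phi^\sharp)''(e)=2(1-e)^{-3}\phi''\{e/(1-e)\}. \tag{S.6}$$
With (c) and the decay of $K$, this gives $W_{ij}\lessapprox a^{-j}Q_i(t)$ for $\Phi=\Phi_{a,t}$ and $j\ge2$. Moreover,
$$|(\Phi_{a,t}-\Phi_{b,t})\{\eta(U_i)\}|\lesssim Q_i(t)/y,$$
because either $a=b$ or $y=1$. By (S.3), the conditional bias of the class at $t$ is $\lessapprox(y^{-1}+a^{-2}N^{-4/(4+D)})Q(t)$.

Since $u/y=a^{-2-D}/n$ and $y\ge1$, the squared norm of this bias is
$$\lessapprox\frac{ua\min(u,a)}{y^2}+\frac{u^2N^{-8/(4+D)}}{a^3}\le\min\Big(\frac{a^{-D}}n,\frac{a^{-3-2D}}{n^2}\Big)+b^{-3}n^{-8/(4+D)}.$$
The minimum is at most $\min(b^\kappa,b^{2\kappa-3})=b^{2+2\beta}$.

Next, $\int_0^M\{\Phi_{a,t}^{(j)}(\hat\eta_i)\}^2dt\lesssim a^{1-2j}$ for $j\ge1$. By (S.4), the integrated conditional variance of the term of order $j$ is $\lessapprox n^{-2}Na^{1-2j}v_j$. This is at most $n^{-1}b^{-1}$ for $j=1$, $b^{-3}n^{-8/(4+D)}$ for $j=2$, and $n^{-1}b^{-1-\zeta}$ for $j\ge3$. Now apply (S.5). ∎

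**Lemma 4.** *Let $\mathcal E$ refer to the second auxiliary sample. Uniformly over $\mathcal P$,*
$$\hat\theta-\theta=\Big(\bar A-\int A\,dF\Big)+\Big(\bar B-\int B\,dG\Big)+R_n,\qquad E(|R_n|1_{\mathcal E})\lessapprox b^{\kappa+\gamma}+\tau_n .$$

**Proof.** Condition on the first auxiliary sample. Put $\phi_b=K_b*\hat\phi$ and $\Phi=\phi_b^\sharp$, and define
$$\ell(x,I)=2IA(x)+2(1-I)B(x),\qquad \ell_*(x,I)=\Phi\{\eta(x)\}+\Phi'\{\eta(x)\}\{I-\eta(x)\}.$$
Their means are $E\ell=\int A\,dF+\int B\,dG$ and $E\ell_*=\int\phi_bh$. With $\mathbb P_*$ denoting the average over fold 6, we have $R_n=R_{n1}+R_{n2}+R_{n3}$, where
$$R_{n1}=\int_0^M\Psi(\hat S)+\int\phi_b(h-\hat h)-\theta,\quad R_{n2}=\hat T(\hat\phi)-\mathbb P_*\ell_*,\quad R_{n3}=(\mathbb P_*-E)(\ell_*-\ell).$$

*The first term.* The derivative $\Psi'$ is 1-Lipschitz and $\Psi'(\hat S)=\hat w$. By (2.1) and integration by parts,
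$$|R_{n1}|\le\frac12\|S-\hat S\|_2^2+\Big|\int(\hat w-K_b*\hat w)(S-\hat S)\Big|. \tag{S.7}$$
Put $\beta'=\beta$ if $p=1$, and $\beta'=\min(\beta,1/2)$ otherwise. Then $2+\beta+\beta'=\kappa+\gamma$. We claim that
$$\int_{|\omega|>\Omega}|\mathcal F\hat w'|^2\lesssim\Omega^{-2\beta'},\qquad\Omega\ge1. \tag{S.8}$$
This is immediate if $\beta'=0$. It is also immediate if $p=1$, where $\hat w'=\hat h$.

In the remaining case, $\hat w'$ is $\hat h$ times the indicator of a half-line. Summing C.3 over dyadic frequency bands gives $\|\hat h(\cdot+v)-\hat h\|_2\lesssim|v|^{\beta'}$ for $|v|\le1$. The indicator adds at most $M|v|^{1/2}$ to this modulus. Hence $\int(1-\cos v\omega)|\mathcal F\hat w'|^2d\omega\lesssim|v|^{2\beta'}$. Averaging over $0<v<1/\Omega$ proves (S.8).

By Plancherel's identity and the Cauchy–Schwarz inequality, the last term of (S.7) is
$$\lesssim\int_{|\omega|>1/b}\omega^{-2}|\mathcal F\hat w'|\,|\mathcal F(h-\hat h)|\lesssim b^{\kappa+\gamma}.$$
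Since $\kappa+\gamma\le2+2\beta$, Lemma 3 gives the required bound on $E|R_{n1}|$.

*The second term.* Since $0\le\hat\phi''\le M$, for $b\le a\le1$ we have
$$\|(K_a*\hat\phi-\hat\phi)'\|_\infty\lesssim a,\qquad \|(K_a*\hat\phi)^{(j)}\|_\infty\lesssim a^{2-j},\quad j\ge2. \tag{S.9}$$
We also have
$$\|K_a*\hat\phi-\hat\phi\|_\infty\lesssim a^{2+\gamma},\qquad \|(K_a*\hat\phi)^{(j)}\|_\infty\lessapprox a^{2+\gamma-j},\quad j\ge3. \tag{S.10}$$
For $\gamma=0$ this again follows from the bound on $\hat\phi''$. For $0<\gamma\le1$ we have $\hat\phi''=\hat h$, and C.3 gives $\int_{\Omega<|\omega|\le2\Omega}|\mathcal F\hat h|\lesssim\Omega^{-\gamma}$. Fourier inversion then yields (S.10). By (S.6), these bounds carry over to the functions $\Phi_N$ in (2.2).

By (S.2), (S.3), (S.9) and (S.10), the class $\mathcal T_N$ contributes to $|E_*R_{n2}|$ an amount
$$\lessapprox\frac Nn\Big(\frac{a^{2+\gamma}}y+N^{-4/(4+D)}\Big)\le\frac{a^{\gamma-D}}n+n^{-4/(4+D)}\le b^{\kappa+\gamma}+\tau_n .$$
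Here we used $\gamma\le1\le D$. The unassigned points contribute $\lessapprox1/n$ to $|R_{n2}|$.

The centered first-order part of $R_{n2}$ in this class is
$$\frac1{n_*}\sum_{i\in\mathcal T_N}\big[\Phi_N'(\hat\eta_i)-\Phi'\{\eta(U_i)\}\big]\{I_i-\eta(U_i)\}.$$
By (c) and (S.9), its conditional variance is $\lessapprox n^{-2}Na^2\le b^2/n$.

By (S.4) and (S.9), the term of order $j\ge2$ has conditional variance $\lessapprox n^{-2}Na^{4-2j}v_j$. This is at most $n^{-8/(4+D)}$ for $j=2$, and at most $b^{2/3}/n$ for $j\ge3$. All these variances are $\lessapprox\tau_n^2$. Summing over the classes bounds $R_{n2}$.

*The third term.* Direct calculation gives
$$\ell_*=2I\phi_b'(r)+2(1-I)\{\phi_b(r)-r\phi_b'(r)\}.$$
Hence $|\ell_*-\ell|\lesssim b+|\tilde r-r|$.

In the construction of $\tilde\eta$, each cube contributes $O(1/n_0)$ to the $\mu$-integrated variance, and the same order through the event that it is empty. Therefore
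$$E\int(\tilde r-r)^2d\mu\lesssim\frac{n^{1/2}}{n_0}+n^{-\min(s,1)/d}. \tag{S.11}$$
Given the folds, $R_{n3}$ is an average of independent centered variables. So (b) and (S.11) give $E(|R_{n3}|1_{\mathcal E})\lessapprox\tau_n$. ∎

### S3. Upper bound and limit theorems

**Proof of the upper bound in Theorem 1.** The functions $A$ and $B$ are bounded and independent of the main sample. The two centered averages in Lemma 4 thus have mean absolute value $O(n^{-1/2})$. Also $b^{\kappa+\gamma}=n^{-(\kappa+\gamma)s/(\kappa s+d)}$. After truncation to $[0,1]$, the event $\mathcal E^c$ contributes $O(1/n)$ to the risk. ∎

**Proof of Theorem 2.** We argue along an arbitrary sequence in $\mathcal P$. Under (2.4), $D<4$ and $(\kappa+\gamma)/(\kappa+D)>1/2$. So $R_n=o_p(n^{-1/2})$.

Since $S$ and $\hat S$ are $M$-Lipschitz, Lemma 3 implies $\|\hat S-S\|_\infty\to0$ in probability. With $w=(p-S)_+$,
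$$\int_0^rw-rw(r)=-\int_0^rth(t)1\{S(t)<p\}\,dt=B_0 .$$
Together with (S.11), this shows that $A-A_0$ and $B-B_0$ tend to zero in $L_2(\mu)$, in probability. By the conditional Chebyshev inequality, we may replace $A,B$ by $A_0,B_0$ in Lemma 4.

Because $1-S(t)\le Mt$, the variable $S\{r(X)\}$ has density at least $(1-v)/M$ at $v\in(0,1)$. Hence $\sigma^2$ is bounded away from zero. The functions $A_0$ and $B_0$ are bounded, and $n_0=o(n)$, so Lindeberg's theorem gives the normal limit.

For a case in the main sample,
$$V_i-\hat\theta=\frac{n_1-1}{m-2n_0-1}\{A(X_i)-\bar A\},$$
and the corresponding formula holds for a control. The law of large numbers for bounded arrays gives $\hat\sigma^2-\sigma^2=o_p(1)$. ∎

**Proof of Theorem 3 and Corollary 2.** We use the argument of Owen (1990). Put $T_i=V_i-\theta$. By the preceding proof, $\max_i|T_i|=O_p(1)$, the mean is $\bar T=\hat\theta-\theta=O_p(n^{-1/2})$, and the mean square is $\overline{T^2}=\sigma^2+o_p(1)$.

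If all $T_i$ had one sign, then $\overline{T^2}\le|\bar T|\max_i|T_i|=o_p(1)$. So with probability tending to one, there is a multiplier $\lambda_1$ with
$$\sum_i\frac{T_i}{1+\lambda_1T_i}=0,\qquad l(\theta)=2\sum_i\log(1+\lambda_1T_i).$$
The first equation gives $|\lambda_1|\overline{T^2}\le|\bar T|(1+|\lambda_1|\max_i|T_i|)$, so $\lambda_1=O_p(n^{-1/2})$. Taylor expansion gives $\lambda_1=\bar T/\overline{T^2}+O_p(1/n)$ and $l(\theta)=n_1\bar T^2/\overline{T^2}+o_p(1)$. Theorem 3 now follows from Theorem 2.

For Corollary 2, subtract the expansions of the two panels and repeat both proofs. The assumed positive variance replaces the lower bound on $\sigma^2$. ∎

### S4. Lower bound

The letters $b,k,\ell,q,u$ are redefined in this section. Fix a smooth density $h_0$ that is symmetric about 1, positive on $(1/2,3/2)$ and zero elsewhere. Let $S_0$ be its survival function.

*The root-$n$ bound.* Choose $G$ so that the first coordinate of $Y$, plus $1/2$, has density $h_0$. For $v\in[1/2,1]$, let $r(x)=1+v(x_1-1/2)$. These pairs lie in $\mathcal P$ when $M$ is large. By (2.1), $\theta=p^2/2+c_pv$, where $c_p$ is the covariance of two nonconstant increasing functions of the first coordinate. Hence $c_p>0$. The Kullback–Leibler divergence between the samples under $v$ and $v'$ is $O\{n(v-v')^2\}$. Le Cam's two-point bound shows that the risk is at least of order $n^{-1/2}$.

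From now on let $\rho<1/2$, that is, $D=d/s>\kappa+2\gamma$. Put
$$q=\lceil\log n\rceil,\quad b=\frac{n^{-1/(\kappa+D)}}q,\quad u=\frac{b^{\kappa-2}}{q^2},\quad \ell=\Big\lceil\frac{b^{2\beta-1}}q\Big\rceil,\quad \nu=\lfloor(qb)^{-1/s}\rfloor,\quad k=\nu^d .$$
Then $k\asymp(qb)^{-D}$, $\ell\le k$, $u\to0$ and $b\ell\to0$.

*The family.* An affine change of coordinates affects only $M_0$, so we work on $[-3,2]^d$. Number the points of $\{0,1/\nu,\ldots,1-1/\nu\}^{d-1}$ from $0$ to $\nu^{d-1}-1$. For $c=0,\ldots,k-1$, let the site $z_c$ have first coordinate $c/k$, and let its other coordinates be the point numbered $c$ modulo $\nu^{d-1}$. Distinct sites are at least $1/\nu$ apart in the maximum norm.

For a point $t_*\in(1/2,3/2)$ chosen below, put $t_c=t_*+2b\lfloor\ell c/k\rfloor$. Take smooth functions $\chi$ and $\psi$ with values in $[0,1]$ as follows. The function $\chi$ is 1 on $[-3,-2]$ and 0 on $[-1,2]$. The function $\psi$ is 1 on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. For $\xi\in\{0,\ldots,q\}^k$, define
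$$R_0(x)=\chi(x_1)(x_1+7/2)+\{1-\chi(x_1)\}(t_*+2b\ell x_1),$$
$$R_\xi(x)=R_0(x)+\sum_c\psi\{\nu(x-z_c)\}\{t_c-R_0(z_c)+b\xi_c+b\nu(x_1-z_{c1})\}.$$
We have $|t_c-R_0(z_c)|\le2b$ and $qb\le\nu^{-s}$, and the summands have disjoint supports. Thus $\|R_\xi\|_{C^s}=O(1)$ and $1/4\le R_\xi\le3$. On the core $\|x-z_c\|_\infty\le1/(4\nu)$ of site $c$,
$$R_\xi(x)=t_c+b\xi_c+b(\nu+2\ell)(x_1-z_{c1}).$$

Let $\pi$ be a smooth density supported in $[-1/4,1/4]$, and put $\pi_b=b^{-1}\pi(\cdot/b)$. Let $G$ put mass $1-u$ on $\{-3\le x_1\le-2\}$, in such a way that $x_1+7/2$ has conditional density $h_0$. Let it put mass $u/k$ on each core, in such a way that $(\nu+2\ell)(x_1-z_{c1})$ has conditional density $\pi$. This $G$ does not depend on $\xi$. Set
$$m_\xi=\int R_\xi\,dG=1+O(u),\qquad dF_\xi=\frac{R_\xi}{m_\xi}\,dG .$$

The variable $R_\xi(Y)$ has density $(1-u)h_0+h_\xi$, where
$$h_\xi(t)=\frac uk\sum_c\pi_b(t-t_c-b\xi_c).$$
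These bumps are centered on $t_*+b\mathbb Z$, and at most $2(q+1)k/\ell$ of them share a center. Hence
$$\|h_\xi\|_\infty\lesssim\frac{uq}{\ell b}\le b^{(\beta-1/2)_+},\qquad \|h_\xi\|_2^2\le u\|h_\xi\|_\infty\lesssim b^{2\beta},\qquad \|h_\xi''\|_2\lesssim b^{-2}\|h_\xi\|_2 .$$
It follows that
$$\int_{|\omega|>\Omega}|\mathcal Fh_\xi|^2\lesssim b^{2\beta}\min\{1,(b\Omega)^{-4}\}\le\Omega^{-2\beta}.$$
None of these constants involves $M$. So every pair $(F_\xi,G)$ belongs to $\mathcal P$ once $M\ge M_0$.

*Three indistinguishable priors.* Let $p_i=2^{-q}\binom qi$. For $e\in\{-1,0,1\}$, let $\Pi_e$ make the $\xi_c$ independent, with
$$P(\xi_c=i)=\{1+e(-1)^i\}p_i .$$
These three laws have the same moments of every order below $q$.

Replace the sample of cases by a Poisson process with intensity $2mR_\xi\,dG$. With probability tending to one, uniformly in $\xi$, it has at least $m$ points. Choosing $m$ of them at random gives a sample from $F_\xi$. The controls carry no information about $\xi$. It is therefore enough to compare the Poisson mixtures, which are products over the sites.

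At site $c$, let $\mathcal L_i$ be the likelihood ratio of $\xi_c=i$ to $\xi_c=0$. Under $\xi_c=0$,
$$E\mathcal L_i\mathcal L_{i'}=\exp(\alpha_cii'),\qquad \alpha_c\lesssim\frac{nb^2u}k\lesssim q^{-2-\kappa}.$$
So $\alpha_cq^2\le1$ for large $n$, and
$$E\Big\{\sum_i(-1)^ip_i\mathcal L_i\Big\}^2=\sum_{j\ge q}\frac{\alpha_c^j}{j!}\Big\{\sum_i(-1)^ip_i\,i^j\Big\}^2\le\frac2{q!}.$$
The total variation distance between the laws of the data under $\Pi_0$ and $\Pi_{\pm1}$ is thus at most $k(2/q!)^{1/2}+o(1)$, which tends to zero.

*Separation.* Let $S_\xi$ be the survival function of $R_\xi(Y)$, and let $\bar S_e$ be its mean under $\Pi_e$. Put $\bar\Theta_e=\int_0^\infty\Psi(\bar S_e)$. Then $\bar S_e=S_0+O(u)$ uniformly, and $\bar S_e=\bar S_0+e\Gamma$. The function $\Gamma$ satisfies $|\Gamma|\le u$ and vanishes outside $[t_*-b,\ t_*+b(2\ell+q)]$.

We use the identity $\sum_{i>j}(-1)^ip_i=(-1)^{j+1}2^{-q}\binom{q-1}j$. On the interval $t_*+b[j+1/4,\ j+3/4]$, it shows that $\Gamma$ equals the constant
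$$\Gamma_j=(-1)^{j+1}\,\frac uk\sum_c2^{-q}\binom{q-1}{j-2\lfloor\ell c/k\rfloor}.$$
There is no cancellation between sites, because their offsets are even. Hence $\sum_j|\Gamma_j|=u/2$. We show that, for a suitable $t_*$ and one $e\in\{-1,1\}$,
$$\bar\Theta_0-\bar\Theta_e\ge(\log n)^{-C}b^{\kappa+\gamma}. \tag{S.12}$$

*Case 1: $p=1$ or $\beta\le1/2$.* Here $\kappa+\gamma=2+2\beta$. Fix $t_*$ with $S_0(t_*)<p$. For large $n$, all three $\bar S_e$ are below $p$ on the support of $\Gamma$. On $[0,p]$ we have $\Psi(v)=pv-v^2/2$. Since $\int|\Gamma|\ge ub/4$, the Cauchy–Schwarz inequality gives
$$2\bar\Theta_0-\bar\Theta_1-\bar\Theta_{-1}=\int\Gamma^2\ge\frac{u^2b}{16(2\ell+q+1)}\ge(\log n)^{-C}b^{2+2\beta}.$$
This proves (S.12) in Case 1.

*Case 2: $p<1$ and $\beta>1/2$.* Here $\ell=1$ and $\gamma=0$. Only $q$ of the $\Gamma_j$ are nonzero, so one of them has $|\Gamma_j|\ge u/(2q)$.

The function $\Xi(t)=\int(v-t)_+\Gamma(v)\,dv$ satisfies $\Xi''=\Gamma$. Take its second difference, with step $b/4$, on the interval where $\Gamma=\Gamma_j$. This shows that $|\Xi|\ge ub^2/(128q)$ at some point of that interval. Changing $t_*$ only translates $\Gamma$. Choose $t_*$ so that this point is the solution $t_p$ of $S_0(t_p)=p$.

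On the support of $\Gamma$,
$$\{p-\bar S_0(t)\}_+=h_0(t_p)(t-t_p)_++O(u+q^2b^2).$$
Concavity of $\Psi$ therefore gives
$$\bar\Theta_e-\bar\Theta_0\le e\int(p-\bar S_0)_+\Gamma=e\,h_0(t_p)\,\Xi(t_p)+O\{(u+q^2b^2)uqb\}.$$
The error is $o(ub^2/q)$, since $uq^2/b=b^{\beta-1/2}\to0$ and $q^4b\to0$. As $h_0(t_p)>0$ and $ub^2=b^\kappa/q^2$, the appropriate sign $e$ gives (S.12).

*Conclusion.* By (2.1), $\theta(F_\xi,G)=\Theta_\xi/m_\xi$, where $\Theta_\xi=\int_0^\infty\Psi(S_\xi)$. Changing one $\xi_c$ changes each of $\Theta_\xi$ and $m_\xi$ by at most $uqb/k$. By the Efron–Stein inequality, their standard deviations under each prior are at most
$$uqb/\sqrt k\lessapprox b^{\kappa-1+D/2}.$$
Moreover, under $\Pi_e$,
$$|E\Theta_\xi-\bar\Theta_e|\le\frac12\int\operatorname{Var}S_\xi(t)\,dt\lesssim\frac{u^2qb}k,$$
which is smaller still. The mean of $m_\xi$ is the same under all three priors.

Since $D>2+2\gamma$, these errors are polynomially smaller than the gap in (S.12). Thus there are two numbers, at distance $\Delta_n\ge(\log n)^{-C}n^{-\rho}$, such that $\theta$ is within $o_p(\Delta_n)$ of one under $\Pi_0$ and of the other under $\Pi_e$.

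The two laws of the data have total variation distance $o(1)$. Under one of the priors, any estimator therefore errs by at least $\Delta_n/3$ with probability at least $1/2-o(1)$. This proves the lower bound.

Finally, an interval of length $O_p(n^{-1/2})=o_p(\Delta_n)$ can be near only one of the two numbers. Its coverage probabilities under the two priors add up to at most $1+o(1)$. This proves the last assertion of Theorem 1. ∎
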